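# One Realizable Critic Suffices for Sample-Efficient Learning in Low-Rank POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully observed environment with low-rank dynamics, a function class containing the optimal value function is enough for sample-efficient exploration. Under partial observability, known guarantees of comparable generality either fit a model of the environment or grow exponentially with the memory of the policy. We show that both can be avoided. Suppose that the latent transitions have rank $d$, and that a finite class $\mathcal F$ of actor–critic pairs contains one policy together with its history–state value function. If latent states are revealed after each training episode, our algorithm comes within $\epsilon$ of that policy in $\widetilde O(\mathrm{poly}(d,A,H)\log|\mathcal F|/\epsilon^2)$ episodes, where $A$ is the number of actions and $H$ the horizon. Policies may use the entire history, and the state and observation spaces may be infinite. No model class, feature class, discriminator class or Bellman completeness is assumed. The same theorem applies to ordinary POMDPs, with critics that read future observations in place of the state. A lower bound shows that history-only critics and latent value functions do not suffice.

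## 1 Introduction

The statistical theory of Markov decision processes (MDPs) has a model-based branch and a model-free branch. A central result of the second is that low-rank dynamics and a realizable optimal value function already permit efficient exploration (Jiang et al., 2017). The learner must be able to represent what matters for good behavior, and the rest of the environment can be arbitrarily complicated. Partially observable MDPs (POMDPs) have lacked such a theorem for general history-dependent policies.

Consider a robot that acts from camera images and is trained in a simulator that records the physical state. A common approach pairs a recurrent policy with a *critic* that sees the state (Pinto et al., 2018; Baisero and Amato, 2022). Nothing in this pipeline models the distribution of images. Lee, Agarwal, Dann and Zhang (2023) formalized such feedback as the Hindsight Observable MDP (HOMDP). They proved that low-rank HOMDPs are learnable given realizable classes of transition and emission densities. They left model-free learning open, and asked for conditions in the style of Bellman rank that remain meaningful when value functions depend on history.

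The difficulty is that a history plays two roles. It determines the distribution of the latent state, and it is the memory on which the policy and critic act. Low rank constrains only the first role. We separate the two by evaluating Bellman residuals on *spliced* trajectories, in which the memory comes from one history and the continuation from another.

**Our contributions.**

1. We give an algorithm, SPLICE, that learns in any HOMDP with rank-$d$ latent transitions from one realizable actor–critic pair. To leading order in $1/\epsilon$ it uses $\widetilde O(AH^5d^4(\log|\mathcal F|+H+A)/\epsilon^2)$ episodes. To our knowledge, this is the first polynomial guarantee for policies of arbitrary memory under low rank and value realizability alone.
2. The theorem also covers ordinary POMDPs, with the value link functions of Uehara et al. (2022) as critics. It removes the exponential dependence on memory length from their bounds for tabular and low-rank POMDPs. It also needs a link function for only one policy.
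3. We introduce the *spliced Bellman rank*, a condition on Bellman errors alone, and show that it suffices for learning at a cost logarithmic in the number of observations. This answers the question of Lee et al.
4. We show that $\Omega(2^H)$ episodes can be necessary if the critic is correct only on history–state pairs that actually occur, even at rank two and with the optimal latent value function known.

## 2 Related Work

Bellman rank (Jiang et al., 2017) and bilinear classes (Du et al., 2021) give guarantees from realizability in MDPs and for reactive policies. Our outer loop of optimism, evaluation and elimination is that of the OLIVE algorithm of Jiang et al.

General POMDPs require exponentially many samples (Krishnamurthy et al., 2016). Model-based algorithms are efficient under observability conditions (Liu et al., 2022; Chen et al., 2023) or with hindsight information (Lee et al., 2023; Guo et al., 2024). The closest model-free work is that of Uehara et al. (2022). They study policies that remember $M$ steps and assume a link function for every policy in the class. Their bounds for tabular and low-rank POMDPs are exponential in $M$, although special structure, as in linear-Gaussian control, avoids this. The bounds of Efroni et al. (2022) for decodable POMDPs are exponential in the decoding window.

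For critics with privileged inputs, Cai et al. (2024) obtain polynomial sample complexity and quasi-polynomial time in tabular observable POMDPs. Lambrechts et al. (2025) analyze linear critics. Ebi et al. (2025) study critics that see partial privileged signals, and Louette et al. (2026) study critics that share the policy's memory. These works do not treat exploration with a general critic class.

Several of our ingredients have precedents. Uehara et al. (2023) weight Bellman residuals by functions of the history for off-policy evaluation, using a weight class supplied in advance. Zhang and Jiang (2025) show that off-policy evaluation of history-dependent policies is hard for methods that query the policy only on observed histories. Our lower bound is an online counterpart. (They call such methods model-free. We use the term to mean that no model is assumed or fitted.) Samples from different episodes are recombined by Fonteneau et al. (2010), Wang et al. (2020) and Krishnamurthy et al. (2025). Our construction of weights is a clipped, non-symmetric relative of the noisy power method (Hardt and Price, 2014).

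## 3 Critics for Partially Observable Processes

### 3.1 Preliminaries

All spaces are standard Borel, all functions are measurable, and there are $A$ actions. An episode starts at a latent state $x_1\sim\rho$. At step $h\in[H]$ the environment draws an observation and a hindsight signal $(y_h,s_h)\sim O_h(\cdot\mid x_h)$. The agent sees $y_h$, chooses $a_h$, and earns $r_h=r_h(x_h,y_h,a_h)\in[0,1]$. Then $x_{h+1}\sim T_h(\cdot\mid x_h,a_h)$. The signals and rewards are disclosed when a training episode ends. Taking $s_h=x_h$ gives a HOMDP, and constant signals give an ordinary POMDP. None of $\rho,O,T,r$ is known.

The *prefix* at step $h$ is $p_h=(y_1,a_1,\dots,y_{h-1},a_{h-1})\in\mathcal P_h$, with $p_1=\varnothing$. A policy $\pi(a\mid p,y)$ may depend on the whole prefix. We write $v(\pi)$ for its expected total reward and $\mu_h^\pi$ for the law of $p_h$ under $\pi$.

The conditional law $b_h(\cdot\mid p)$ of $x_h$ given $p_h=p$ does not depend on the policy, because the policy contributes only a function of the prefix to the likelihood. For $h>1$ we fix a version that is, for every $p$, a mixture of the measures $T_{h-1}(\cdot\mid x,a)$.

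The $\alpha$-vectors of $\pi$ (Smallwood and Sondik, 1973) are defined by $\alpha^\pi_{H+1}=0$ and
$$
\alpha_h^\pi(q,x)=\mathbb E\big[r_h(x,y,a)+\alpha^\pi_{h+1}((q,y,a),x')\big], \tag{1}
$$
where $y$ is emitted from $x$, $a\sim\pi(\cdot\mid q,y)$ and $x'\sim T_h(\cdot\mid x,a)$. This is the reward to go from state $x$ when the policy remembers $q$. It is defined whether or not $q$ could have led to $x$.

### 3.2 Realizable critics

A *$(\pi,h)$-probe* is an episode that follows $\pi$ before step $h$ and acts uniformly from step $h$ onward. It yields a prefix $p=p_h$ and a *suffix* $z=(y_t,s_t,a_t,r_t)_{t\ge h}$. Given $x_h$, the suffix is independent of $p$ and its law does not depend on $\pi$. Expectations over suffixes always refer to this law.

The learner has a finite class $\mathcal F$ with $|\mathcal F|\ge2$. A hypothesis $f\in\mathcal F$ consists of a policy $\pi_f$ and critics $f_h(q,z)\in[-V,V]$, where $V\ge1$ and $f_{H+1}=0$. Put $\bar f_h(q,x)=\mathbb E[f_h(q,z)\mid x_h=x]$.

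**Assumption 3.1.** Some $f^\star\in\mathcal F$, with policy $\pi^\star=\pi_{f^\star}$, satisfies $|\bar f^\star_h(q,x)-\alpha_h^{\pi^\star}(q,x)|\le\zeta$ for all $h,q,x$.

Exact realizability is the case $\zeta=0$. The other hypotheses are unrestricted. The goal is to compete with $\pi^\star$, which need not be globally optimal.

**Example 1 (History–state critics).** In a HOMDP, let $f_h$ depend on the suffix only through $x_h$, or through $(x_h,y_h)$. Assumption 3.1 holds if the class contains $\pi^\star$ and its history–state value function, and one can take $V=H$.

**Example 2 (Value link functions).** In an ordinary POMDP, a function of the memory and of future observations and actions whose conditional mean is $\alpha_h^\pi(q,x)$ for all $q,x$ is a value link function (Uehara et al., 2022). We use uniformly random future actions. If a tabular emission matrix has a left inverse $O_h^+$, then $\sum_x\alpha^\pi_h(q,x)O_h^+(x,y_h)$ is a link function bounded by $H\|O_h^+\|_{1\to1}$. Assumption 3.1 also permits rank-deficient emissions, since only the values of $\pi^\star$ must be recoverable.

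### 3.3 Comparison with Bellman rank in MDPs

Let $z$ have first block $(y,s,a,r)$ and remainder $z^+$. For any prefixes $p,q\in\mathcal P_h$, define the *spliced residual* and its mean by
$$
\begin{aligned}
\ell_{f,h}(q,z)&=f_h(q,z)-A\,\pi_f(a\mid q,y)\big[r+f_{h+1}((q,y,a),z^+)\big],\\
M_{f,h}(p,q)&=\mathbb E[\ell_{f,h}(q,z)\mid p_h=p].
\end{aligned}
$$
Thus $M_{f,h}(p,q)$ is the Bellman error when the real past is $p$ and the hypothesis is told that it was $q$.

The usual average Bellman error is $\mathbb E_{p\sim\mu_h^\pi}M_{f,h}(p,p)$. Low-rank transitions give a factorization $M_{f,h}(p,q)=\langle\phi(p),\psi_f(q)\rangle$. On the diagonal, however, both factors vary with the same prefix. The average therefore need not separate into a low-dimensional function of $\pi$ and one of $f$, which is what OLIVE requires.

## 4 Learning with One Realizable Critic

### 4.1 Spliced Bellman rank

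The *rank* of a function of two arguments is the dimension of the span of its rows, or equivalently of its columns.

**Definition 4.1.** The *spliced Bellman rank* is the maximum over $h$ of the rank of $(p,(f,q))\mapsto M_{f,h}(p,q)$. The *observation rank* is the maximum over $h$ of the rank of $D_h(p,S)=\Pr(y_h\in S\mid p_h=p)$.

The latent transitions have rank at most $d$ if, for each $h$, the measures $T_h(\cdot\mid x,a)$ span a space of dimension at most $d$. In that case **both ranks in Definition 4.1 are at most $d$, for every emission kernel and every $\mathcal F$.** Indeed, the measures $b_h(\cdot\mid p)$ then lie in a space of dimension at most $d$, and both $M_{f,h}(p,q)$ and $D_h(p,S)$ are linear in $b_h(\cdot\mid p)$.

### 4.2 The SPLICE algorithm

The algorithm accumulates *tests*. A step-$h$ test consists of a weight $g:\mathcal P_h\to[-1,1]$ and $n_{\rm test}$ probes $(p^i,z^i)$ drawn after $g$ is fixed. Its value at a hypothesis $f$ and a prefix $q$ is
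$$
\widehat\Lambda(f,q)=\frac1{n_{\rm test}}\sum_i g(p^i)\,\ell_{f,h}(q,z^i). \tag{2}
$$
An exactly realizable hypothesis has expected value zero on every test, for every $q$.

The weights are learned from a residual $\ell$ by the recursion
$$
\tilde g_j(q)=\frac1{2\kappa n}\sum_{i=1}^n c_i\,\ell(q,z^i),\qquad g_j=\operatorname{clip}_{[-1,1]}(\tilde g_j),\qquad j=1,\dots,J. \tag{3}
$$
Each iteration uses $n$ fresh probes $(p^i,z^i)$. For $j=1$ the $c_i$ are independent uniform signs, and for $j>1$ they are $c_i=g_{j-1}(p^i)$. All parameters are set in Appendix C.1.

> **Algorithm 1: SPLICE**
>
> Let $\pi_0$ be the uniform policy. Run it for $n_{\rm test}$ episodes, and let $\hat v_f$ be the average of $f_1(\varnothing,z)$ for each $f$.
>
> For rounds $k=1,\dots,K$:
>
> 1. **Assemble prefixes.** For each $t<H$ separately, run $m$ episodes, each with a policy drawn uniformly from $\pi_0,\dots,\pi_{k-1}$. Let $\mathrm{Pool}_t$ consist of their observations at step $t$. Let $Q_h\subseteq\mathcal P_h$ consist of all prefixes with $y_t\in\mathrm{Pool}_t$ for every $t<h$ and arbitrary actions.
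> 2. **Choose optimistically.** Let $\mathrm{Fail}_h(f)$ be the set of $q\in\mathcal P_h$ with $|\widehat\Lambda(f,q)|>2\eta$ for some step-$h$ test from an earlier round. Among the $f$ with $\mathrm{Fail}_h(f)\cap Q_h=\emptyset$ for all $h$, choose $f^k$ to maximize $\hat v_f$. Set $\pi_k=\pi_{f^k}$.
> 3. **Evaluate.** For each $h$, let $\widehat\Delta_h$ be the average of $\ell_{f^k,h}(p,z)$ over $n_{\rm eval}$ fresh $(\pi_k,h)$-probes. If all $\widehat\Delta_h\le3\gamma$, return $\pi_k$. Otherwise fix $h$ with $\widehat\Delta_h>3\gamma$.
> 4. **Learn weights.** Run (3) independently $R$ times, using $(\pi_k,h)$-probes and $\ell(q,z)=\ell_{f^k,h}(q,z)\mathbf 1\{q\notin\mathrm{Fail}_h(f^k)\}$.
> 5. **Store tests.** Draw $n_{\rm test}$ fresh $(\pi_k,h)$-probes. Store the test (2) for each of the $RJ$ weights.
>
> If no hypothesis qualifies in Step 2, or the rounds run out, return $\pi_0$.

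### 4.3 Sample complexity bounds

Below, $\widetilde O$ hides factors polylogarithmic in $A,V,H,d,1/\epsilon,1/\delta$ and $\log|\mathcal F|$. The threshold $\eta$ is of order $\epsilon/(Hd^{3/2})$, up to a logarithmic factor.

**Theorem 4.2.** Let $\epsilon,\delta\in(0,1)$, and let Assumption 3.1 hold with $\zeta\le\eta/2$. Suppose that the latent transitions have rank at most $d$, or more generally that both ranks in Definition 4.1 are at most $d$. With probability at least $1-\delta$, SPLICE returns a policy $\hat\pi$ with $v(\hat\pi)\ge v(\pi^\star)-\epsilon$. The number of episodes is
$$
\widetilde O\left(\frac{AV^2H^3d^4\,(\log|\mathcal F|+H+A)}{\epsilon^2}+\frac{VH^5d^3\log|\mathcal F|}{\epsilon}\right).
$$

With finitely many observations, the condition on Bellman errors is enough by itself.

**Theorem 4.3.** Let Assumption 3.1 hold with $\zeta\le\eta/2$. Suppose that there are $Y$ observations and that the spliced Bellman rank is at most $d$. Then SPLICE, with Step 1 replaced by $Q_h=\mathcal P_h$, gives the same guarantee with
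$$
\widetilde O\left(\frac{AV^2H^3d^4\,(\log|\mathcal F|+H\log(2Y)+A)}{\epsilon^2}\right)
$$
episodes.

Both theorems are proved in Appendix C. They have the following consequences.

- **Hindsight observability needs no emission model.** Example 1 gives the bound stated in the introduction. Lee et al. (2023, Theorem 6.3) assume known rewards and realizable model classes $\mathcal T,\Theta$, and use $\widetilde O(AH^5d\log(|\mathcal T||\Theta|)/\epsilon^2)$ episodes. Pairing each model's optimal policy with its $\alpha$-vectors gives $|\mathcal F|\le|\mathcal T||\Theta|$, so their assumption implies ours. Their rate remains better when such classes are available.
- **Long memory is affordable without hindsight.** Example 2 gives polynomial sample complexity in ordinary low-rank POMDPs, even if the policies remember all $H$ steps.
- **Policies may be constrained.** A policy need not be greedy with respect to its critic. The theorem therefore applies to a fixed recurrent architecture, or to decentralized policies with a centralized critic, where $A$ counts joint actions.
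- **The exponent of $\epsilon$ is optimal,** as two-armed bandits already show. We do not claim that the exponents of $d$, $H$ or $A$ are.

**Proof intuition.** If an optimistic hypothesis performs badly, then at some step its matrix $M(p,q)$ has a large diagonal average. We want to turn this into a test that can be reused on every other hypothesis. Constant weights do not suffice: if $M(p,q)=\chi(p)\chi(q)$ for a balanced sign $\chi$, the diagonal is one while every column averages to zero.

The diagonal average is, however, the trace of an operator of rank at most $d$. That operator must have a large eigenvalue, and splicing lets us apply the operator to a weight using samples. Recursion (3) exploits this. Until a good weight appears, the component along that eigendirection grows geometrically, which bounded weights cannot sustain. The resulting test exposes an error that all earlier tests missed, and this can happen only $\widetilde O(d)$ times per step.

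It remains to choose the prefixes $q$ at which hypotheses must pass. Checking all of an infinite space could eliminate $f^\star$ through overfitting. The set $Q_h$ has logarithmic size $\widetilde O(H)$, which prevents this. Outside a few exceptional rounds, it also meets the failure set of the chosen hypothesis whenever that set is likely under the hypothesis's own policy.

## 5 Limits of Learning with Weaker Critics

Assumption 3.1 concerns all pairs of a prefix and a state. Call a pair $(q,x)$ *reachable* at step $h$ if some policy gives $(p_h,x_h)=(q,x)$ positive probability. Correctness on reachable pairs is not enough.

**Theorem 5.1.** For every $H\ge3$ there are a family of finite HOMDPs and a class $\mathcal F_0$ of $2^{H-1}$ hypotheses with the following properties.

1. Every member has two actions, two observations and transitions of rank at most two. All members share the same reward function and the same optimal action-value function of the latent MDP.
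2. In every member, $\mathcal F_0$ contains an optimal policy $\pi^\star$ together with a critic that depends only on the prefix and equals $\alpha_h^{\pi^\star}$ on every reachable pair.
3. For any learner using fewer than $2^{H-3}$ episodes, there is a member on which its output has suboptimality at least $1/4$ with probability greater than $1/2$.

The lower bound persists for classes that satisfy Assumption 3.1 exactly, if the learner can access critics only by evaluating them at pairs $(p_h,x_h)$ from a single episode.

Thus evaluation on pairs that never occurred together is necessary in general. Conditions on the latent MDP's own Bellman errors cannot replace it, since here the optimal latent value function is known.

**Intuition for the construction.** We use a combination lock whose good and bad states carry random labels that almost never repeat, following Krishnamurthy et al. (2016). A correct history–state critic distinguishes good from bad labels when its memory is held fixed. On reachable pairs the memory already determines whether the state is good, so a critic can be correct there while saying nothing about the labels. The proof is in Appendix D.

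## 6 Discussion

Low rank and one realizable value function suffice for efficient exploration under partial observability, as they do in MDPs, provided that the value function treats memory and state as separate arguments. Hindsight observability is one way to make such a function testable from data, and informative future observations are another.

The result is statistical. Like OLIVE, SPLICE searches over the hypothesis class, and it also checks exponentially many prefixes. It would be useful to find conditions under which this search is tractable. The optimal dependence on $d$ and $H$, and square-root regret under Assumption 3.1, remain open.

## Appendix A. Value Functions and Spliced Residuals

Put $C=3V$, $B=AC$ and $v_f=\mathbb E_{x\sim\rho}\bar f_1(\varnothing,x)$.

**Lemma A.1.** For all $f,h,p,q$:

- (a) $|\ell_{f,h}|\le B$ and $\mathbb E[|\ell_{f,h}(q,z)|\mid p_h=p]\le C$. In particular $|M_{f,h}|\le C$.
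- (b) $v_f-v(\pi_f)=\sum_{h=1}^H\mathbb E_{p\sim\mu_h^{\pi_f}}M_{f,h}(p,p)$.
- (c) $|M_{f^\star,h}(p,q)|\le2\zeta$ and $|v_{f^\star}-v(\pi^\star)|\le\zeta$.

*Proof.* We have $|\ell_{f,h}(q,z)|\le V+2VA\pi_f(a\mid q,y)$. Given $p$ and $y$ the action is uniform, so $A\pi_f(a\mid q,y)$ has conditional mean one. This proves (a).

Let $e_{f,h}(q,x)=\mathbb E[\ell_{f,h}(q,z)\mid x_h=x]$, so that $M_{f,h}(p,q)=\int e_{f,h}(q,x)\,b_h(dx\mid p)$. Importance weighting and the Markov property at $x_{h+1}$ give
$$
e_{f,h}(q,x)=\bar f_h(q,x)-\mathbb E\big[r_h(x,y,a)+\bar f_{h+1}((q,y,a),x')\big], \tag{4}
$$
with $(y,a,x')$ distributed as in (1) for the policy $\pi_f$. Hence
$$
\mathbb E_{p\sim\mu_h^{\pi_f}}M_{f,h}(p,p)=\mathbb E_{\pi_f}\big[\bar f_h(p_h,x_h)-r_h-\bar f_{h+1}(p_{h+1},x_{h+1})\big].
$$
Summing over $h$ proves (b). Comparing (4) with (1) and applying Assumption 3.1 proves (c). ∎

## Appendix B. Learning the Weights

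Fix $\kappa>0$ and put
$$
\beta=B/\kappa,\qquad n=\lceil12\beta^2\ln\beta\rceil,\qquad J=\lceil\log_2n\rceil. \tag{5}
$$
Let the samples in (3) be independent copies of a pair $(p,z)$ with $p\sim\mu$. Let $|\ell|\le B$ and $M(p,q)=\mathbb E[\ell(q,z)\mid p]$. Call a weight $g$ *useful* if
$$
\mu\big\{q:\ |\mathbb E_{p\sim\mu}[g(p)M(p,q)]|>\kappa\big\}>\beta^{-6}.
$$

**Lemma B.1.** Suppose that $M$ has rank at most $d$ and $\mathbb E_{p\sim\mu}M(p,p)\ge80d\kappa$. With probability at least $1/10$, one of $g_1,\dots,g_J$ is useful.

*Proof.* **An eigenfunction.** By Lemma E.1, $M(p,q)=\phi(p)^\top\psi(q)$ for bounded measurable maps $\phi,\psi$ into $\mathbb R^d$. The matrix $\Gamma=\mathbb E_{p\sim\mu}[\phi(p)\psi(p)^\top]$ has trace at least $80d\kappa$. It therefore has a complex eigenvalue $\lambda$ with $|\lambda|\ge80\kappa$.

Choose $u\ne0$ with $u^\top\Gamma=\lambda u^\top$, and set $w=u^\top\phi$. Since $\mathbb E_\mu[w\psi^\top]=\lambda u^\top\neq0$, we may rescale so that $\mathbb E_\mu|w|=1$. For every $p$,
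$$
\mathbb E_{q\sim\mu}[w(q)M(p,q)]=u^\top\Gamma\phi(p)=\lambda w(p).
$$
It follows that $|w|\le B/|\lambda|\le\beta/80$. In particular $\beta\ge80$, which implies $n\le\beta^3$ and $J\le\beta$.

Define $Z(z)=\mathbb E_{q\sim\mu}[w(q)\ell(q,z)]$ and $\varsigma=(\mathbb E|Z|^2)^{1/2}$. Then $|Z|\le B$ and $\mathbb E[Z\mid p]=\lambda w(p)$, so $\varsigma\ge|\lambda|$. Put
$$
\theta=\frac{\varsigma}{2\kappa\sqrt n}\ge\frac{40}{\sqrt n},\qquad
G_j=\mathbb E_\mu[wg_j],\qquad
\widetilde G_j=\mathbb E_\mu[w\tilde g_j]=\frac1{2\kappa n}\sum_ic_iZ(z^i).
$$
Clipping ensures $|G_j|\le1$. We now define three events.

**(i) The first iterate has a component along $w$.** Let $S=\sum_ic_iZ(z^i)$ in iteration one. Then $\mathbb E|S|^2=n\varsigma^2$. Averaging first over the signs gives
$$
\mathbb E|S|^4\le3\,\mathbb E\Big(\sum_i|Z(z^i)|^2\Big)^2\le3(nB^2\varsigma^2+n^2\varsigma^4)\le4n^2\varsigma^4,
$$
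where we used $n\varsigma^2\ge3B^2$. By the Paley–Zygmund inequality, $|S|^2\ge n\varsigma^2/4$ with probability at least $9/64$. On this event $|\widetilde G_1|\ge\theta/2$.

**(ii) Later sampling errors are small.** Given the first $j$ iterations, $\widetilde G_{j+1}$ has mean $\lambda G_j/(2\kappa)$ and variance at most $\theta^2$. By Chebyshev's inequality,
$$
\Big|\widetilde G_{j+1}-\frac{\lambda}{2\kappa}G_j\Big|\le4\cdot2^j\theta\qquad\text{for all }1\le j<J,
$$
except with probability $\sum_{j\ge1}4^{-j}/16=1/48$.

**(iii) Clipping has little effect until a useful weight appears.** Condition on the iterations before $j$, and suppose that $j=1$ or that $g_{j-1}$ is not useful. For $q$ outside a set of $\mu$-measure at most $\beta^{-6}$, the value $\tilde g_j(q)$ is an average of $n$ independent variables in $[-\beta/2,\beta/2]$ with common mean in $[-1/2,1/2]$. Hoeffding's inequality gives
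$$
\Pr(|\tilde g_j(q)|>1)\le2e^{-n/(2\beta^2)}\le2\beta^{-6}.
$$
So the expected $\mu$-measure of $\{g_j\ne\tilde g_j\}$ is at most $3\beta^{-6}$. Since $|w|\,|g_j-\tilde g_j|\le\beta^2/160$, we obtain $\mathbb E|G_j-\widetilde G_j|\le\beta^{-4}$.

By Markov's inequality and a union bound, $|G_j-\widetilde G_j|\le\theta/4$ for every such $j$, except with probability
$$
4J\beta^{-4}/\theta\le J\sqrt n\,\beta^{-4}/10\le\beta^{-3/2}/10<1/1000.
$$

**Conclusion.** All three events hold with probability at least $9/64-1/48-1/1000>1/10$. Suppose that they hold and that no weight is useful. We claim that $|G_j|\ge2^j\theta/8$ for all $j\le J$. For $j=1$ this follows from (i) and (iii). If it holds for $j$, then $|\lambda|/(2\kappa)\ge40$ gives
$$
|G_{j+1}|\ge5\cdot2^j\theta-4\cdot2^j\theta-\theta/4\ge2^{j+1}\theta/8.
$$
Thus $|G_J|\ge n\theta/8\ge5\sqrt n>1$, a contradiction. ∎

## Appendix C. Proof of Theorems 4.2 and 4.3

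### C.1 Parameters

Let $\delta_0=\delta/6$ and
$$
\gamma=\frac{\epsilon}{8H},\qquad\kappa=\frac{\gamma}{80d},\qquad\omega=\frac{\gamma}{3dHC},\qquad\sigma=\frac{\gamma}{160dHC},
$$
$$
N=\Big\lceil4d\log_2\frac{2d}{\sigma}\Big\rceil,\qquad K=2HN,\qquad\eta=\frac{\kappa}{6\sqrt N},\qquad\xi=\frac{\omega}{2K}.
$$
Note that $\sigma\le\min\{\omega/2,\kappa/(2C)\}$. Take $\beta,n,J$ from (5), and set
$$
R=\Big\lceil10\ln\frac K{\delta_0}\Big\rceil,\qquad W=KRJ,\qquad m=\Big\lceil\frac1\xi\ln\frac{|\mathcal F|H^2K}{\omega\delta_0}\Big\rceil,
$$
$$
L=\ln\frac{2|\mathcal F|KW^2\beta^6}{\delta_0}+H\ln(2dmA),
$$
$$
n_{\rm test}=\Big\lceil\frac{4AC^2L}{\eta^2}\Big\rceil,\qquad n_{\rm eval}=\Big\lceil\frac{4AC^2}{\gamma^2}\ln\frac{2KH}{\delta_0}\Big\rceil.
$$

At most $W$ tests are stored. For a step-$h$ test created in round $k$ with weight $g$, define its mean and its set of inaccurate prefixes by
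$$
\Lambda(f,q)=\mathbb E_{p\sim\mu_h^{\pi_k}}[g(p)M_{f,h}(p,q)],\qquad
I_\Lambda(f)=\{q:|\widehat\Lambda(f,q)-\Lambda(f,q)|>\eta\}.
$$
Conditionally on everything before the test's probes are drawn, Lemmas A.1(a) and E.3 give
$$
\Pr(q\in I_\Lambda(f))\le2e^{-L}\qquad\text{for each fixed }f,q. \tag{6}
$$

Given the rounds before $k$, all pool entries in round $k$ are independent. Those at step $t$ have law
$$
\nu_{k,t}(S)=\frac1k\sum_{j=0}^{k-1}\Pr\nolimits_{\pi_j}(y_t\in S).
$$

### C.2 High-probability events

All statements refer to the rounds and steps that are executed.

**Event $\mathcal E_1$: estimates are accurate.** For all $f$ we have $|\hat v_f-v_f|\le\eta$. In every round $k$, each $\widehat\Delta_h$ is within $\gamma$ of $\Delta_h=\mathbb E_{p\sim\mu_h^{\pi_k}}M_{f^k,h}(p,p)$.

By Lemma E.3 and a union bound, $\mathcal E_1$ fails with probability at most $2\delta_0$.

**Event $\mathcal E_2$: tests are accurate on most prefixes.** For every $h$, every step-$h$ test and every $f$, we have $\mu_h^{\pi_f}(I_\Lambda(f))\le\beta^{-6}/W$.

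By (6) and Fubini's theorem, this measure has expectation at most $2e^{-L}$. Markov's inequality and a union bound give failure probability at most $2|\mathcal F|W^2\beta^6e^{-L}\le\delta_0$.

**Event $\mathcal E_3$: $f^\star$ qualifies in Step 2 of every round.**

The pools depend on earlier tests through the chosen policies, so we first dominate their laws by fixed measures. Lemma E.1, applied to $D_t$, gives at most $d$ prefixes $p^{(i)}$ with $D_t(p,\cdot)\le2\sum_iD_t(p^{(i)},\cdot)$ for all $p$. Let $\bar\nu_t$ be the average of the measures $D_t(p^{(i)},\cdot)$. It is deterministic, and $\nu_{k,t}\le2d\,\bar\nu_t$ always.

Fix a test, a later round $k$, an action sequence, and one index in $[m]$ for each pool. These choices specify a prefix $q$ at the step of the test. Given the rounds before $k$, the set $I_\Lambda(f^\star)$ is determined. The conditional law of $q$ is at most $(2d)^H\bar\nu$, where $\bar\nu$ is the product of the $\bar\nu_t$ with the chosen actions inserted. By (6) and Fubini's theorem,
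$$
\Pr(q\in I_\Lambda(f^\star))\le(2d)^H\,\mathbb E\,\bar\nu(I_\Lambda(f^\star))\le2(2d)^He^{-L}.
$$
There are at most $WK(mA)^H$ choices. So, except with probability $\delta_0$, every earlier test is accurate for $f^\star$ on every assembled prefix. Lemma A.1(c) then gives $|\widehat\Lambda(f^\star,q)|\le\eta+2\zeta\le2\eta$, and $\mathcal E_3$ holds.

**Event $\mathcal E_4$: the pools meet likely sets.** For a round $k$, a hypothesis $f$ and a step $h$, put $U_h=\mathrm{Fail}_h(f)$. For $t=h-1,\dots,1$, define
$$
\begin{aligned}
S_t(p)&=\{y:(p,y,a)\in U_{t+1}\text{ for some }a\},\\
U_t&=\{p\in\mathcal P_t:S_t(p)\cap\mathrm{Pool}_t\ne\emptyset\}.
\end{aligned}
$$
Thus $U_t$ consists of the prefixes that can be extended into the failure set using pooled observations. The event is that, for all $k,f,h$ and $t<h$,
$$
\mu_t^{\pi_f}\{p\notin U_t:\ \nu_{k,t}(S_t(p))>\xi\}\le\omega. \tag{7}
$$

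Condition on the earlier rounds and on the pools at steps after $t$. This fixes the map $S_t$ and leaves the law of $\mathrm{Pool}_t$ unchanged. A set of $\nu_{k,t}$-measure greater than $\xi$ is missed by the pool with probability at most $e^{-m\xi}$. So the left side of (7) has expectation at most $e^{-m\xi}$. Markov's inequality and a union bound give failure probability at most $K|\mathcal F|H^2e^{-m\xi}/\omega\le\delta_0$.

**Event $\mathcal E_5$: the weight search succeeds.** Whenever the residual in Step 4 satisfies the hypotheses of Lemma B.1 with $\mu=\mu_h^{\pi_k}$, one of the $RJ$ weights is useful.

The $R$ runs are conditionally independent, so this fails with probability at most $K(9/10)^R\le\delta_0$.

The five events hold together with probability at least $1-\delta$. We assume from now on that they do.

### C.3 Bounding the number of rounds

Call a set $S$ of observations *light* in round $k$ at step $t$ if $\nu_{k,t}(S)\le\xi$. Call round $k$ *novel* if, for some $t$, a light set has $\Pr_{\pi_k}(y_t\in S)>\omega$.

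**Lemma C.1.** At most $H(N-1)$ rounds are novel.

*Proof.* Otherwise there are rounds $k_1<\dots<k_N$ that are novel at the same step $t$, with witnessing sets $S^1,\dots,S^N$. Put
$$
\Phi_{ij}=\Pr\nolimits_{\pi_{k_i}}(y_t\in S^j)=\mathbb E_{p\sim\mu_t^{\pi_{k_i}}}D_t(p,S^j).
$$
This matrix has rank at most $d$ and entries in $[0,1]$. We have $\Phi_{jj}>\omega$, and lightness gives $\sum_{i<j}\Phi_{ij}\le K\xi=\omega/2$. Since $\sigma\le\omega/2$, it follows that $\Phi_{jj}^2\ge\sigma^2+\sum_{i<j}\Phi_{ij}^2$ for all $j$. This contradicts Lemma E.2. ∎

**Lemma C.2.** If round $k$ is not novel, then $\mu_h^{\pi_k}(\mathrm{Fail}_h(f^k))\le\gamma/C$ for every $h$.

*Proof.* Use the sets $U_t$ and $S_t(p)$ for $(k,f^k,h)$. Since $f^k$ qualifies in Step 2, $U_1$ is empty. A trajectory with $p_h\in U_h$ therefore has $p_t\notin U_t$ and $p_{t+1}\in U_{t+1}$ for some $t<h$. Hence
$$
\mu_h^{\pi_k}(U_h)\le\sum_{t<h}\mathbb E_{p\sim\mu_t^{\pi_k}}\big[\mathbf 1\{p\notin U_t\}\,D_t(p,S_t(p))\big].
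$$
By (7), prefixes for which $S_t(p)$ is not light contribute at most $\omega$ to term $t$.

For the other prefixes, apply Lemma E.1 to $(S,p)\mapsto D_t(p,S)$, with $S$ ranging over light sets. It gives at most $d$ light sets $S^{(i)}$ such that $D_t(p,S)\le2\sum_iD_t(p,S^{(i)})$ for all $p$ and all light $S$. Since the round is not novel, each $D_t(p,S^{(i)})$ has mean at most $\omega$ under $\mu_t^{\pi_k}$. These prefixes thus contribute at most $2d\omega$.

The total is at most $3dH\omega=\gamma/C$. ∎

**Lemma C.3.** At most $H(N-1)$ rounds reach Step 4 without being novel.

*Proof.* Consider such a round $k$, and let $h$ be the step selected in it. The residual used in Step 4 has mean
$$
M(p,q)=M_{f^k,h}(p,q)\mathbf 1\{q\notin\mathrm{Fail}_h(f^k)\},
$$
which has rank at most $d$. By $\mathcal E_1$ we have $\Delta_h>2\gamma$. Lemma C.2 and $|M_{f^k,h}|\le C$ then give
$$
\mathbb E_{p\sim\mu_h^{\pi_k}}M(p,p)\ge\gamma=80d\kappa.
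$$

By $\mathcal E_5$ one of the new weights is useful. Let $\Lambda_k$ be the mean of its test. Usefulness says that the prefixes $q\notin\mathrm{Fail}_h(f^k)$ with $|\Lambda_k(f^k,q)|>\kappa$ have $\mu_h^{\pi_k}$-measure greater than $\beta^{-6}$. By $\mathcal E_2$, the prefixes at which some earlier step-$h$ test is inaccurate for $f^k$ have measure at most $\beta^{-6}$. There is therefore a prefix $q^k$ with
$$
|\Lambda_k(f^k,q^k)|>\kappa,\qquad|\Lambda(f^k,q^k)|\le3\eta\quad\text{for every step-}h\text{ test }\Lambda\text{ from an earlier round.}
$$

Suppose that $N$ such rounds $k_1<\dots<k_N$ select the same step $h$. Put $\Phi_{ij}=\Lambda_{k_i}(f^{k_j},q^{k_j})/C$. Row $i$ applies one linear functional to the functions $M_{f,h}(\cdot,q)$, and these span a space of dimension at most $d$. So $\Phi$ has rank at most $d$, and its entries lie in $[-1,1]$. Moreover,
$$
\sigma^2+\sum_{i<j}\Phi_{ij}^2\le\frac{\kappa^2}{4C^2}+\frac{9N\eta^2}{C^2}=\frac{\kappa^2}{2C^2}<\Phi_{jj}^2.
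$$
This contradicts Lemma E.2. ∎

### C.4 Final steps

*Proof of Theorem 4.2.* By $\mathcal E_3$, Step 2 always has a qualifying hypothesis. By Lemmas C.1 and C.3, fewer than $K$ rounds reach Step 4. The algorithm therefore returns in Step 3 of some round $k$.

In that round $\Delta_h\le4\gamma$ for every $h$, and $\hat v_{f^k}\ge\hat v_{f^\star}$. Lemma A.1 and $\mathcal E_1$ give
$$
v(\pi_k)\ge v_{f^k}-4H\gamma\ge v_{f^\star}-2\eta-\frac\epsilon2\ge v(\pi^\star)-\zeta-2\eta-\frac\epsilon2\ge v(\pi^\star)-\epsilon.
$$

The algorithm always uses at most $n_{\rm test}+K(n_{\rm test}+RJn+Hn_{\rm eval}+Hm)$ episodes. We have $K=\widetilde O(Hd)$, $\eta^{-2}=\widetilde O(H^2d^3/\epsilon^2)$ and $L=\widetilde O(\log|\mathcal F|+H)$. The contributions are as follows.

| Purpose | Episodes, up to logarithmic factors |
|---|---|
| Tests and initial values | $AV^2H^3d^4(\log\lvert\mathcal F\rvert+H)/\epsilon^2$ |
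| Weights | $A^2V^2H^3d^3/\epsilon^2$ |
| Evaluation | $AV^2H^4d/\epsilon^2$ |
| Pools | $VH^5d^3\log\lvert\mathcal F\rvert/\epsilon$ |

Their sum is within the stated bound. ∎

*Proof of Theorem 4.3.* Replace $H\ln(2dmA)$ by $H\ln(YA)$ in $L$. Event $\mathcal E_3$ now follows from (6) and a union bound over the at most $(YA)^H$ prefixes. Events $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_5$ are unchanged.

Since $Q_h=\mathcal P_h$, every set $\mathrm{Fail}_h(f^k)$ is empty. The conclusion of Lemma C.2 thus holds in every round, without $\mathcal E_4$ or a bound on the observation rank. The proof of Lemma C.3 then bounds the number of all rounds that reach Step 4. The rest is as above, with no episodes spent on pools. ∎

## Appendix D. Proof of Theorem 5.1

### D.1 Construction of the instances

Let $n=H4^H$. A latent state is a pair $(i,c)\in[2n]\times\{0,1\}$ of a label and a bit. An instance is specified by a code $\theta\in\{0,1\}^{H-1}$ and by bijections $\chi_h:\{\text{good},\text{bad}\}\times[n]\to[2n]$ for $h\in[H]$.

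The first state is good. The state at step $h+1$ is good exactly when the state at step $h$ is good and $a_h=\theta_h$. Given its type, the state at step $h$ has label $\chi_h(\text{type},j)$ for a fresh uniform $j\in[n]$, and a fresh fair bit $c$. The label determines the type, so this is a Markov process with transitions of rank at most two.

Before step $H$ the observation and the reward are zero. At step $H$ a good state emits $c$ and a bad state emits an independent fair bit. The reward is $\mathbf 1\{a_H=c\}$. The optimal action value of the latent MDP is therefore $1$ before step $H$ and $\mathbf 1\{a=c\}$ at step $H$, in every instance. This proves part 1.

### D.2 The hypothesis class

The policy $\pi^\theta$ plays $\theta_h$ at each step $h<H$. At step $H$ it plays $y_H$ if the actions in its memory equal $\theta$, and a fair bit otherwise. In an instance with code $\theta$ it has value one, so it is optimal, and
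$$
\alpha_h^{\pi^\theta}(q,x)=\tfrac12+\tfrac12\,\mathbf 1\{\text{the actions in }q\text{ agree with }\theta\}\,\mathbf 1\{x\text{ is good}\}. \tag{8}
$$
Let $\mathcal F_0$ pair each $\pi^\theta$ with the critic obtained from (8) by deleting the second indicator. On reachable pairs the two indicators coincide. This proves part 2.

### D.3 Indistinguishability

Draw $\theta$ and all $\chi_h$ independently and uniformly. Consider a learner that uses at most $E<2^{H-3}$ episodes.

Every policy satisfies $v(\pi)\le\frac12+\frac12\Pr_\pi(a_{1:H-1}=\theta)$. The law of $a_{1:H-1}$ under $\pi$ does not depend on the instance, because the earlier observations are constant. To have suboptimality below $1/4$, the output policy must play $\theta$ with probability greater than $1/2$. A policy can do this for at most one code.

Define a reference experiment that does not involve $\theta$. In it, each label is uniform among the labels not yet seen at that step. All bits $c$ and all final observations are independent fair bits, and rewards are computed as before.

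In the real experiment, a uniformly random bijection maps each new argument to a uniform unused label, whatever the type. The two experiments can therefore be coupled to agree until an index $j$ repeats at some step, or the learner plays the entire code $\theta$. A repetition has probability at most $HE^2/n\le1/64$.

In the reference experiment $\theta$ is independent of the transcript. The probability that it is played in some episode, or is played by the output policy with probability greater than $1/2$, is at most $(E+1)/2^{H-1}\le1/4$. The learner's success probability, averaged over instances, is thus at most $1/4+1/64<1/2$. This proves part 3.

Finally, in each instance replace the critic of the true code by (8). The resulting class satisfies Assumption 3.1 with $\zeta=0$, and it agrees with $\mathcal F_0$ on all reachable pairs. A learner restricted to evaluating critics at such pairs receives the same information as before, so the same bound applies. ∎

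## Appendix E. Auxiliary Lemmas

The first lemma is the barycentric spanner argument of Awerbuch and Kleinberg (2008).

**Lemma E.1.** Let $\Phi(u,w)$ be a bounded real function of rank $r\le d$. There are points $u_1,\dots,u_r$ and functions $c_i$ with $|c_i|\le2$ such that
$$
\Phi(u,w)=\sum_{i=1}^rc_i(u)\Phi(u_i,w)\qquad\text{for all }u,w.
$$
Each $c_i$ is a finite linear combination of columns $\Phi(\cdot,w)$.

*Proof.* The case $r=0$ is trivial. Otherwise choose $r$ columns that form a basis of the column space, and let $\varphi(u)\in\mathbb R^r$ list their values at $u$. These vectors are bounded and span $\mathbb R^r$. Choose $u_1,\dots,u_r$ so that $|\det(\varphi(u_1),\dots,\varphi(u_r))|$ is at least half its supremum. Cramer's rule gives $\varphi(u)=\sum_ic_i(u)\varphi(u_i)$, where $|c_i(u)|\le2$ and $c_i(u)$ is linear in $\varphi(u)$. Every column is a linear function of $\varphi$, so the identity follows. ∎

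The second is a form of the standard elliptical potential argument.

**Lemma E.2.** Let $0<\sigma\le1/2$ and $N\ge4d\log_2(2d/\sigma)$. No matrix $\Phi\in[-1,1]^{N\times N}$ of rank at most $d$ satisfies $\Phi_{jj}^2\ge\sigma^2+\sum_{i<j}\Phi_{ij}^2$ for all $j$.

*Proof.* Suppose that one does. By Lemma E.1, $\Phi_{ij}=\langle u_i,w_j\rangle$ with $u_i\in[-2,2]^d$ and $w_j\in[-1,1]^d$. Put $\Sigma_j=(\sigma^2/d)I+\sum_{i<j}u_iu_i^\top$. Then
$$
\|w_j\|_{\Sigma_j}^2\le\sigma^2+\sum_{i<j}\Phi_{ij}^2\le\Phi_{jj}^2\le\|u_j\|^2_{\Sigma_j^{-1}}\|w_j\|_{\Sigma_j}^2.
$$
Since $\Phi_{jj}\neq0$, we have $w_j\ne0$, and so $\|u_j\|_{\Sigma_j^{-1}}\ge1$. Thus $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

Bounding the determinant by the trace gives $2^N\le(1+4dN/\sigma^2)^d$. With $x=N/d$ this reads $2^x\le1+(2d/\sigma)^2x$. But $x\ge8$, so $2^{x/2}>1+x$. Also $2^{x/2}\ge(2d/\sigma)^2\ge1$. Multiplying these two inequalities gives a contradiction. ∎

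**Lemma E.3.** Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with $|X|\le AC$ and $\mathbb E|X|\le C$. For $0<u\le C$,
$$
\Pr\Big(\Big|\frac1n\sum_iX_i-\mathbb EX\Big|>u\Big)\le2\exp\Big(-\frac{nu^2}{4AC^2}\Big).
$$

*Proof.* The variance is at most $AC^2$, and $|X-\mathbb EX|\le2AC$. Bernstein's inequality gives the bound with denominator $2AC^2+\frac43ACu\le4AC^2$. ∎
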